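# TOLERANCE-UNIFORM MESH INDEPENDENCE AND ERROR LOCALIZATION FOR NEWTON'S METHOD IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mesh-independence principle compares the numbers of Newton steps for a continuous problem and its discretization at a fixed tolerance. We ask whether these numbers differ by at most one for all tolerances at once. In general they do not. For the Euler discretization of a smooth coercive control problem, we prove that they do in two situations. In the first, the data are analytic, the control constraint is inactive, and the third control derivative of the Hamiltonian is nondegenerate at one time. If a starting error of order $\rho$ is perturbed at random by order $\rho$ in a suitable fixed direction, the property then holds on each sufficiently fine mesh with probability $1-O(\rho)$, and this order is sharp. In the second, the constraint may be active, and the error of some iterate is concentrated on a small set of unconstrained nondegenerate times. For scalar controls we also show that a narrow peak of the error keeps sharpening, and that the asymptotic error constant is $|H_{uuu}|/(2H_{uu})$ at the peak. This includes a class of junction points, where the discrete result needs a weak strict complementarity condition.

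**Key words.** Newton's method, sequential quadratic programming, optimal control, mesh independence, asymptotic error constant, subharmonic function

**AMS subject classifications.** 49M15, 49M25, 65J15, 31A05

## 1. Introduction.

This paper is concerned with the order of two quantifiers in the mesh-independence principle. Let $k_0(\varepsilon)$ be the number of Newton steps needed to come within $\varepsilon$ of the solution of a continuous problem, and let $k_N(\varepsilon)$ be the same number for its $N$th discretization. The principle says that, for each small $\varepsilon$, these numbers differ by at most one when $N$ exceeds a threshold. The threshold depends on $\varepsilon$, because the two Newton sequences are compared only to within the discretization error.

Computations are routinely continued far below that error. In the example of Dontchev, Hager, and Veliov [6, section 6], meshes with 10 and 250 intervals give fourth-step errors of $0.82\cdot10^{-4}$ and $1.05\cdot10^{-4}$. On each mesh reported there, the ratio of the error to the square of the preceding error is close to 1. We ask what determines this ratio, and whether one threshold serves all tolerances, that is, whether

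$$D_N:=\sup_{\varepsilon>0}|k_N(\varepsilon)-k_0(\varepsilon)|\le 1. \tag{1}$$

Property (1) can fail on every mesh. To prove it, one needs lower bounds on the Newton errors that are uniform in both the mesh and the iteration. We obtain such bounds for the sequential quadratic programming (SQP) method under the coercivity condition of [6], with four times differentiable data. The mechanism is localization. When the control error is concentrated on a small set of times, the differential equations average it out, and SQP acts on it like Newton's method for the pointwise minimization of the Hamiltonian $H$.

Call a time nondegenerate if the optimal control lies in the interior of the control set there and $\nabla^3_{uuu}H[v,v]\neq0$ for all $v\ne0$. The main results are the following.

- If the error of some iterate is concentrated on a small set of nondegenerate times, then it remains so, and (1) holds for all large $N$ (Theorem 5.1). The constraint may be active at other times.
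- Suppose that the data are analytic, the optimal control is interior, and one time is nondegenerate. Take any starting error of size at most $\rho/2$ and add a fixed narrow bump with a random amplitude in $[-\rho,\rho]$. Then, for each $N\ge C/\rho$, the probability that $D_N>\ell$ is at most $(C\rho)^{2^\ell-1}$ (Theorem 5.2). The exponent is sharp for every $\ell\geq1$.
- For scalar controls, a sufficiently narrow peak of the error at a time $\tau$ with $H_{uuu}\neq0$ keeps sharpening. The above ratio tends to $|H_{uuu}|/(2H_{uu})$ at $\tau$ as the iteration number and $N$ grow, and (1) holds (Theorem 5.3). The time $\tau$ may be a transversal junction at which the pointwise Newton error points into the control set. In that case we exclude meshes having a nonzero multiplier smaller than $e^{-\sqrt N}$ near $\tau$.

For the example in [6], the constant in the last result equals 1 at a junction.

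The fixed-tolerance principle was proved for equations by Allgower, Böhmer, Potra, and Rheinboldt [1], and for generalized equations by Alt [2] and in [6]. Affine invariant theories are due to Deuflhard and Potra [4] and to Weiser, Schiela, and Deuflhard [13], and semismooth methods were treated by Hintermüller and Ulbrich [8]. Casas and Mateos [3] and Feng and Zhang [7] give recent quadratic convergence results for control problems. To our knowledge, the existing theory either fixes the tolerance or bounds the errors only from above.

We borrow three ideas. Splitting an optimality system into a pointwise part and a smoothing part is standard; see, e.g., [3]. The rate introduced in section 3 is, up to sign, the Green function of a superattracting fixed point. Hubbard and Papadopol [9] used it for Newton's method in two complex variables; see also Roeder [12]. Finally, Lemma 2.1 is a variant of Cartan's estimate [10].

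Section 2 contains that lemma. Section 3 expresses (1) in terms of convergence rates, and section 4 treats random starting points in an abstract analytic setting. The control problem is studied in section 5. Section 6 gives the example showing sharpness and returns to the computation in [6].

## 2. Sublevel sets of subharmonic functions.

The following lemma turns a lower bound at one point into a lower bound on most of an interval. Its proof uses the Poisson–Jensen formula and Harnack's inequality [11].

LEMMA 2.1. *Given $A,K\ge1$ and $R>0$, there are $C,\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$, and let $w$ be subharmonic in the complex disc $|s|<R$, with*

$$w(s)\le\log\big(A(|s|+\rho)\big),\qquad w(K\rho)\ge\log(\rho/A).$$

*Then, for $0<\delta\le1$,*

$$\operatorname{meas}\{s\in[-\rho,\rho]:w(s)<\log(\delta\rho)\}\le C\rho\,\delta^{\,1-C/\log(1/\rho)}.$$

*Proof.* Put $r=K\rho$. Let $\mu=\Delta w/2\pi$, and let $n(t)$ be the $\mu$-measure of the disc $|s-r|<t$. Jensen's formula on the disc with center $r$ and radius $R/2$ gives

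$$n(4r)\log\frac R{8r}\le\int_0^{R/2}\frac{n(t)}t\,dt\le\log\frac1\rho+C.$$

Hence $n(4r)\le n_*:=1+C/\log(1/\rho)$.

In the disc $\Omega=\{|s-r|<4r\}$ we have $w=\tilde w-\int_\Omega\Gamma(\cdot,\zeta)\,d\mu(\zeta)$. Here $\tilde w$ is the least harmonic majorant of $w$, and the Green function satisfies $0\le\Gamma(s,\zeta)\le\log(8r/|s-\zeta|)$. Since $\tilde w\le\log(6Ar)$ and $\tilde w(r)\ge\log(\rho/A)$, Harnack's inequality gives $\tilde w\ge\log\rho-C$ for $|s-r|\le2r$. This covers $[-\rho,\rho]$.

Let $E$ be the set in the statement, and suppose that its measure $|E|$ is positive. For every $\zeta$,

$$\int_E\log\frac{8r}{|s-\zeta|}\,ds\le\int_{-|E|/2}^{|E|/2}\log\frac{8r}{|s|}\,ds=|E|\log\frac{16er}{|E|}.$$

Averaging the representation of $w$ over $E$, we obtain $\log(1/\delta)-C\le n_*\log(16er/|E|)$. Thus $|E|\le C\rho\,\delta^{1/n_*}$, which implies the claim. □

## 3. Newton's method.

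For $N=0,1,2,\dots$, consider a generalized equation $0\in f_N(x)+F_N(x)$ in a Banach space $X^N$, with a solution $x_N$. The index $N=0$ denotes the continuous problem. Let $x_N^k$ be a Newton sequence,

$$0\in f_N(x_N^k)+\nabla f_N(x_N^k)(x_N^{k+1}-x_N^k)+F_N(x_N^{k+1}).$$

Put $e_N^k=\|x_N^k-x_N\|_N$ and $k_N(\varepsilon)=\min\{k:e_N^k<\varepsilon\}$. The classical theory supplies two properties:

(A1) There is $\Theta\ge1$ such that $\Theta e_N^0\le1/2$ and $e_N^{k+1}\le\Theta(e_N^k)^2$ for all $k$ and $N$.

(A2) For each fixed $k$, $e_N^k\to e_0^k$ as $N\to\infty$.

Under (A1), the numbers

$$\gamma_N^k=-2^{-k}\log(\Theta e_N^k)\in[\log2,\infty]$$

are nondecreasing in $k$. We call their limit $\gamma_N$ the *rate*. It is finite exactly when $e_N^k\ge c^{2^k}$ for some $c>0$ and all $k$, that is, when the convergence is no faster than quadratic.

The errors are nonincreasing. Therefore $k_N(\varepsilon)\le k_M(\varepsilon)+\ell$ for all $\varepsilon$ if and only if $e_N^{k+\ell}\le e_M^k$ for all $k$. Equivalently,

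$$k_N(\cdot)\le k_M(\cdot)+\ell\quad\Longleftrightarrow\quad\gamma_M^k\le2^\ell\gamma_N^{k+\ell}\ \text{ for all }k. \tag{2}$$

In the next theorem, $N$ may be restricted to any infinite set of indices.

THEOREM 3.1. *Suppose that* (A1) *and* (A2) *hold and that $\gamma_0<\infty$.*

(i) *For all large $N$, we have $k_N(\varepsilon)\le k_0(\varepsilon)+1$ for every $\varepsilon>0$.*

(ii) *If $\limsup\gamma_N<2\gamma_0$, then $D_N\le1$ for all large $N$. Conversely, $D_N\le1$ implies $\gamma_N\le2\gamma_0$.*

(iii) *Suppose that there are $c_0>0$ and $j$ such that $e_N^{k+1}\ge c_0(e_N^k)^2$ for all $k\ge j$ and all large $N$. Then $\gamma_N\to\gamma_0$, and $D_N\le1$ for all large $N$.*

*Proof.* (i) Choose $k'$ with $2\gamma_0^{k'}>\gamma_0$. By (A2), for large $N$ we have $2\gamma_N^{k'}>\gamma_0$, and $2\gamma_N^k>\gamma_0^k$ for $k<k'$. Monotonicity in $k$ gives $2\gamma_N^{k+1}\ge\gamma_0^k$ for all $k$, and (2) applies.

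(ii) Choose $k'$ with $2\gamma_0^{k'}>\limsup\gamma_N$, and repeat the argument with $0$ and $N$ interchanged. The converse follows by letting $k\to\infty$ in (2).

(iii) For $k\ge j$ we have $\gamma_N^{k+1}\le\gamma_N^k+2^{-k-1}\log(\Theta/c_0)$. Hence

$$\gamma_N^k\le\gamma_N\le\gamma_N^k+2^{-k}\log(\Theta/c_0).$$

Let $N\to\infty$, then $k\to\infty$, and use (ii). □

## 4. Mesh independence.

For analytic equations, an upper bound on the rate at one starting point propagates to most points of a line. Let $\Phi_N$ denote the Newton map. We make the following assumptions, in which all constants and thresholds are independent of $N$.

(A3) The map $\Phi_N$ extends holomorphically to the ball of radius $2R$ around $x_N$ in a complex Banach space that contains $X^N$ isometrically. On this ball, $\|\Phi_N(x)-x_N\|_N\le\Theta\|x-x_N\|_N^2$, where $\Theta\ge1$ and $4\Theta R\le1$.

(A4) There are $K\ge1$, $c_0>0$, and $v_N\in X^N$ with $\|v_N\|_N\le1$ such that, for all small $\rho$ and all $\bar x\in X^N$ with $\|\bar x-x_N\|_N\le\rho$, the Newton sequence from $\bar x+K\rho v_N$ has rate at most $\log(1/(c_0\rho))$.

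THEOREM 4.1. *Under* (A3) *and* (A4)*, there are $C,\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$ and fix $N$. For $M=0,N$, let $\|\bar x_M-x_M\|_M\le\rho$, and start Newton's method at $\bar x_M+sv_M$, where $s$ is uniformly distributed in $[-\rho,\rho]$. Then*

$$\operatorname{Prob}(D_N>\ell)\le(C\rho)^{2^\ell-1},\qquad\ell=1,2,\dots. \tag{3}$$

*Proof.* For complex $s$ with $|s|<R$, the functions

$$s\mapsto2^{-k}\log\big(\Theta\|\Phi_M^k(\bar x_M+sv_M)-x_M\|_M\big)$$

are subharmonic, and they decrease with $k$. Their limit is $w(s)=-\gamma_M(s)$. The term $k=0$ shows that $w(s)\le\log(\Theta(|s|+\rho))$, and (A4) gives $w(K\rho)\ge\log(c_0\rho)$. Thus $w$ is subharmonic and satisfies the hypotheses of Lemma 2.1.

For real $|s|\le\rho$, all the numbers $\gamma_M^k$ are at least $\Lambda:=\log(1/(2\Theta\rho))$. By (2), we have $D_N\le\ell$ whenever both $\gamma_0$ and $\gamma_N$ are at most $2^\ell\Lambda$. The inequality $\gamma_M>2^\ell\Lambda$ means that $w(s)<\log(\delta\rho)$, where

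$$\delta=2\Theta(2\Theta\rho)^{2^\ell-1}.$$

For small $\rho$ we have $\rho^{2^\ell-1}\le\delta\le1$, and therefore $\delta^{-C/\log(1/\rho)}\le e^{C(2^\ell-1)}$. Applying Lemma 2.1 for $M=0$ and $M=N$ gives (3). □

The exceptional set of values of $s$ may depend on $N$. The bound on its measure does not.

## 5. Application to optimal control.

Let $U\subset\mathbb R^m$ be closed and convex with nonempty interior. We study the problem

$$\text{minimize } G(y(1))+\int_0^1\varphi(y,u)\,dt\quad\text{subject to}\quad\dot y=g(y,u),\quad y(0)=\xi,\quad u(t)\in U.$$

Write $x=(y,u,\psi)$ and $H(x)=\varphi(y,u)+\psi^{\mathsf T}g(y,u)$. Let $x^*=(y^*,u^*,\psi^*)$ consist of a local minimizer and its adjoint, so that $x^*$ solves

$$\dot y=\nabla_\psi H(x),\quad\dot\psi=-\nabla_yH(x),\quad\psi(1)=\nabla G(y(1)),\quad0\in\nabla_uH(x)+N_U(u), \tag{4}$$

where $N_U$ is the normal cone. Two assumptions are in force throughout this section.

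SMOOTHNESS. *The control $u^*$ is Lipschitz continuous, and $\varphi$, $g$, $G$ are of class $C^4$ near the optimal trajectory.*

COERCIVITY. *With derivatives evaluated along $x^*$, there is $\alpha>0$ such that*

$$\mathcal B(y,u):=\nabla^2G[y(1),y(1)]+\int_0^1\nabla^2_{(y,u)}H[(y,u),(y,u)]\,dt\ge\alpha\|u\|_{L^2}^2$$

*whenever $u\in L^2$, $\dot y=\nabla_yg\,y+\nabla_ug\,u$, and $y(0)=0$.*

Since $U$ has interior points, this is equivalent to the coercivity condition of [6].

Let $h=1/N$, and let a prime denote the forward difference quotient. The Euler discretization of (4) is

$$y_i'=\nabla_\psi H(x_i),\quad\psi_{i-1}'=-\nabla_yH(x_i),\quad\psi_{N-1}=\nabla G(y_N),\quad0\in\nabla_uH(x_i)+N_U(u_i), \tag{5}$$

with initial state $\xi$ and $0\le i\le N-1$ (with $i\geq1$ in the adjoint equation). SQP is Newton's method for (4) or (5).

We treat the two systems together. For $N\geq1$, let $T_N=\{0,h,\dots,1-h\}$, with measure $h$ at each node, and let $\pi_N$ be restriction to the mesh. For $N=0$, let $h=0$, $T_0=[0,1]$, and $x_0=x^*$, and let a prime denote the derivative. The norm $\|x\|_N$ is the largest of the sup norms of $y$, $u$, and $\psi$.

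Call $x^0$ *admissible* if $y^0(0)=\xi$, $u^0$ is Lipschitz continuous, and $x^0$ is sufficiently close to $x^*$ in $C^1\times C\times C^1$. We use the following results from [5] and [6, Theorems 3.1 and 4.2 and section 5]. They hold for all large $N$.

(F1) System (5) has a solution $x_N$ with $\|x_N-\pi_Nx^*\|_N\le Ch$.

(F2) For admissible $x^0$, the SQP sequences from $x^0$ and $\pi_Nx^0$ exist and are locally unique. The continuous iterates are Lipschitz continuous, and $\|x_N^k-\pi_Nx_0^k\|_N\le Ch$, with $C$ depending on $x^0$.

(F3) The discrete analogue of $\mathcal B$ is coercive uniformly in $N$, and $\nabla^2_{uu}H(x^*(t))$ is uniformly positive definite.

(F4) The linearizations of (4) and (5) have locally unique solutions that are Lipschitz continuous in additive perturbations, in the sup norms and uniformly in $N$.

Facts (F1) and (F2) give (A2). By (F1), $x_N$ is Lipschitz continuous on $T_N$, uniformly in $N$. Property (A1) in the present norm is contained in Lemma 5.1 below.

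Fix $N$, either zero or large, and write

$$x_N^k-x_N=(\delta y^k,\delta u^k,\delta\psi^k),\qquad a_k=\|\delta u^k\|_\infty,\qquad b_k=\max\{\|\delta y^k\|_\infty,\|\delta\psi^k\|_\infty\}.$$

Thus $e_k:=e_N^k=\max\{a_k,b_k\}$. Constants $C$ do not depend on $k$, $N$, or the parameter $\theta$ introduced below, unless stated otherwise. Define the remainder

$$r(x,\Delta)=\nabla H(x)-\nabla H(x+\Delta)+\nabla^2H(x+\Delta)\Delta=\int_0^1\sigma\nabla^3H(x+\sigma\Delta)[\Delta,\Delta]\,d\sigma,$$

with components $r_y,r_u,r_\psi$. Subtracting the optimality system from its linearization at $x_N^k$, we find that $\delta x=x_N^{k+1}-x_N$ satisfies

$$\begin{gathered}\delta y'=\nabla^2_{\psi x}H\,\delta x-r_\psi,\qquad\delta\psi'=-\nabla^2_{yx}H\,\delta x+r_y,\\ \delta y(0)=0,\qquad\delta\psi(1)=\nabla^2G\,\delta y(1)-r_G,\\0\in\nabla_uH(x_N)+\nabla^2_{ux}H\,\delta x-r_u+N_U(u_N+\delta u).\end{gathered} \tag{6}$$

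Here the second derivatives are taken at $x_N^k$, $r=r(x_N,x_N^k-x_N)$, and $|r_G|\le Cb_k^2$. In the discrete case the adjoint is indexed as in (5).

To isolate the pointwise part of the step, put $\Delta=(\delta y^k(t),v,\delta\psi^k(t))$ for $v\in\mathbb R^m$, and define

$$P_k(t,v)=(\nabla^2_{uu}H)^{-1}\big(r_u(x_N(t),\Delta)-\nabla^2_{uy}H\,\delta y^{k+1}(t)-\nabla^2_{u\psi}H\,\delta\psi^{k+1}(t)\big), \tag{7}$$

with derivatives taken at $x_N(t)+\Delta$. With $p_k(t)=P_k(t,\delta u^k(t))$, the last line of (6) becomes

$$0\in\nabla_uH(x_N(t))+\nabla^2_{uu}H(x_N^k(t))\big(\delta u^{k+1}(t)-p_k(t)\big)+N_U\big(u_N(t)+\delta u^{k+1}(t)\big). \tag{8}$$

We call $\nabla_uH(x_N(t))$ the *multiplier* at $t$. It vanishes when $u_N(t)\in\operatorname{int}U$.

LEMMA 5.1. *If $e_k$ and $h$ are sufficiently small, then the following hold.*

(a) *We have $b_{k+1}\le C(\|\delta u^k\|_{L^4}^2+b_k^2)$, and $\delta y^{k+1}$, $\delta\psi^{k+1}$ have Lipschitz constants at most $Ce_k^2$.*

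(b) *We have $|\delta u^{k+1}(t)|\le C|p_k(t)|$ and $|p_k(t)|\le Ce_k^2$. If the multiplier at $t$ vanishes and $u_N(t)+p_k(t)\in U$, then $\delta u^{k+1}(t)=p_k(t)$.*

(c) *If $m=1$, then $\delta u^{k+1}(t)$ lies between $0$ and $p_k(t)$. It is zero if the multiplier at $t$ exceeds $Ce_k^2$ in absolute value.*

*Proof.* Put $\varrho=\|r\|_{L^2}+|r_G|$, so that $\varrho\le C(\|\delta u^k\|_{L^4}^2+b_k^2)$. Let $z$ solve $z'=\nabla_yg\,z+\nabla_ug\,\delta u$, $z(0)=0$, with coefficients taken at $x_N^k$. Gronwall's inequality gives $\|z\|_\infty\le C\|\delta u\|_{L^2}$ and $\|\delta y-z\|_\infty\le C\varrho$.

Since $-\nabla_uH(x_N)\in N_U(u_N)$ and $N_U$ is monotone, (6) implies

$$\int\delta u^{\mathsf T}\big(\nabla^2_{uy}H\,\delta y+\nabla^2_{uu}H\,\delta u+(\nabla_ug)^{\mathsf T}\delta\psi-r_u\big)\le0.$$

Integration or summation by parts gives

$$\int\delta\psi^{\mathsf T}\nabla_ug\,\delta u=z(1)^{\mathsf T}\big(\nabla^2G\,\delta y(1)-r_G\big)+\int z^{\mathsf T}\big(\nabla^2_{yy}H\,\delta y+\nabla^2_{yu}H\,\delta u-r_y\big).$$

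Consequently $\mathcal B(z,\delta u)\le C\varrho\|\delta u\|_{L^2}$, where $\mathcal B$ is formed at $x_N^k$. Coercivity survives small uniform changes of the coefficients, so $\|\delta u\|_{L^2}\le C\varrho$. The differential equations in (6) then give $b_{k+1}\le C\varrho$.

It follows from (7) that $|p_k|\le Ce_k^2$. Inclusion (8) is strongly monotone by (F3), and its solution for $p_k(t)=0$ is zero. This proves (b). The right-hand sides of the differential equations in (6) are now $O(e_k^2)$, which completes (a).

For (c), let $\mu$ be the multiplier divided by $H_{uu}(x_N^k(t))$, and let $\Pi$ be the projection onto the interval $U-u_N(t)$. Then $\delta u^{k+1}(t)=\Pi(p_k(t)-\mu)$. The map $\Pi$ is monotone and nonexpansive, and it vanishes on all nonnegative multiples of $-\mu$. Both assertions follow. □

The quadratic term of Newton's method for the pointwise minimization of $H$ is

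$$q_t(v)=\tfrac12(\nabla^2_{uu}H(x^*(t)))^{-1}\nabla^3_{uuu}H(x^*(t))[v,v].$$

A time $t$ is *nondegenerate* if $u^*(t)\in\operatorname{int}U$ and $q_t(v)\ne0$ for all $v\ne0$. Such times form a relatively open subset of $[0,1]$.

DEFINITION 5.1. *The $k$th error is $\theta$-concentrated on a closed set $S\subset T_N$ if*

$$0<a_k\le\theta,\qquad b_k\le\theta a_k,\qquad\operatorname{meas}S\le\theta^4,\qquad|\delta u^k(t)|\le\theta a_k\ \text{ for }t\notin S.$$

LEMMA 5.2. *Let $\theta$ be sufficiently small, let $h\le\theta$, and let the $k$th error be $\theta$-concentrated on $S$. Then*

$$|P_k(t,v)-q_t(v)|\le C(\theta^2a_k^2+\theta a_k|v|)\quad\text{for }t\in T_N,\ |v|\le2a_k, \tag{9}$$

$$b_{k+1}\le C\theta^2a_k^2,\qquad|\delta u^{k+1}(t)|\le C\theta^2a_k^2\quad\text{for }t\notin S. \tag{10}$$

*If also $a_{k+1}\ge c_0a_k^2$, and $\theta$ is small in terms of $c_0>0$, then the next error is $\theta$-concentrated on $S$.*

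*Proof.* We have $\|\delta u^k\|_{L^4}^4\le2\theta^4a_k^4$, so Lemma 5.1(a) gives the bound on $b_{k+1}$. By (7) and (F1),

$$|P_k(t,v)-q_t(v)|\le C\big(b_{k+1}+b_k^2+b_k|v|+(h+e_k)|v|^2\big),$$

which implies (9). Outside $S$, (9) gives $|p_k(t)|\le C\theta^2a_k^2$, and Lemma 5.1(b) completes (10). The last assertion follows from (10) and $a_{k+1}\le Ca_k^2$. □

THEOREM 5.1. *Let $I$ be a compact set of nondegenerate times. There are $\theta_0,c_0>0$ with the following properties.*

(i) *Let $h\le\theta\le\theta_0$, and let the $j$th error be $\theta$-concentrated on $S\subset I$. Then the same is true of every later error, and $e_{k+1}\ge c_0e_k^2$ for all $k\ge j$.*

(ii) *Let $x^0$ be admissible, and let some error of the continuous sequence be $\theta$-concentrated on a subset of $I$, with $\theta\le\theta_0/2$. Then $\gamma_N\to\gamma_0<\infty$, and $D_N\le1$ for all large $N$.*

*Proof.* Choose $c_0$ with $|q_t(v)|\ge2c_0|v|^2$ for $t\in I$. Suppose that the $k$th error is $\theta$-concentrated on $S$. Then $|\delta u^k|$ attains its maximum at some $t\in S$. By (F1), $u_N(t)$ is bounded away from $\partial U$. Lemma 5.1(b) and (9) give

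$$a_{k+1}\ge|\delta u^{k+1}(t)|=|p_k(t)|\ge(2c_0-C\theta)a_k^2\ge c_0a_k^2.$$

Lemma 5.2 and induction prove (i).

For (ii), let the $j$th continuous error be $\theta$-concentrated on $S$. Since $S$ is closed, the measure of $S\cap T_N$ is at most $(2\theta)^4$ for large $N$. By (F1) and (F2), the $j$th discrete error is then $2\theta$-concentrated on $S\cap T_N$. Apply (i) to both sequences, and use Theorem 3.1(iii). □

In the analytic case, Theorem 5.1 supplies the single starting point required by (A4). No concentration is then needed in the actual starting error.

THEOREM 5.2. *Suppose that $\varphi$, $g$, $G$ are real analytic near the optimal trajectory, that $u^*(t)\in\operatorname{int}U$ for all $t$, and that at least one time is nondegenerate. Then there are a smooth function $v$ with $\|v\|_\infty=1$ and constants $C,\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$, let $\bar x$ be continuous with $\|\bar x-x^*\|_0\le\rho/2$, and let*

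$$x^0=\bar x+s\,(0,v,0),$$

*where $s$ is uniformly distributed in $[-\rho,\rho]$. For each $N\ge C/\rho$, the SQP sequences from $x^0$ and $\pi_Nx^0$ satisfy*

$$\operatorname{Prob}\Big(\sup_{\varepsilon>0}|k_N(\varepsilon)-k_0(\varepsilon)|>\ell\Big)\le(C\rho)^{2^\ell-1},\qquad\ell=1,2,\dots.$$

*Proof.* Near $x_N$ the normal cone is trivial, so (6) is a linear system $L_N(x_N^k)\,\delta x=\tilde r$, whose right-hand side is formed from $r$ and $r_G$. By (F1) and (F4), $L_N(x_N)$ has an inverse that is bounded in the sup norms, uniformly in $N$.

The data extend holomorphically to a complex neighborhood of the trajectory. The difference $L_N(x)-L_N(x_N)$ involves no time derivatives or difference quotients, and its norm is $O(\|x-x_N\|_N)$. A Neumann series therefore extends the Newton map holomorphically to a complex sup-norm ball whose radius is independent of $N$. Since $\tilde r=O(\|x-x_N\|_N^2)$, condition (A3) holds.

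Let $I$ be a closed interval of nondegenerate times, and let $\theta=\theta_0$ be given by Theorem 5.1. Choose a subinterval $S$ of length at most $\theta^4/2$ and a smooth $v$ supported in $S$ with $\|v\|_\infty=1$. For large $N$, we have $\max_{T_N}|v|\ge1/2$ and $\operatorname{meas}(S\cap T_N)\le\theta^4$.

Put $K=2+2/\theta$. Adding $K\rho(0,v,0)$ to an error of norm at most $\rho$ produces an error with $\rho/\theta\le a_0\le(K+1)\rho$. Its state and adjoint components, and its control component outside $S$, are bounded by $\rho$. For small $\rho$ it is therefore $\theta$-concentrated on $S\cap T_N$. Theorem 5.1(i) gives $c_0e_k\ge(c_0\rho)^{2^k}$, which proves (A4).

Finally, $\|\pi_N\bar x-x_N\|_N\le\rho$ for $N\ge C/\rho$ by (F1). Theorem 4.1 applies. □

We now determine the asymptotic error constant, allowing the error to concentrate at a junction. For the rest of the section let $m=1$, and put

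$$c(t)=\frac{H_{uuu}(x^*(t))}{2H_{uu}(x^*(t))},\qquad\text{so that}\quad q_t(v)=c(t)v^2.$$

Call $\tau$ *regular* if $c(\tau)\ne0$ and, for some $\omega>0$,

$$u^*(\tau)+\omega c(\tau)\in U,\qquad\operatorname{dist}(u^*(t),\partial U)\ge\omega|t-\tau|\ \text{ in a one-sided neighborhood of }\tau.$$

Every nondegenerate time is regular. So is every transversal junction at which $c(\tau)$ points into $U$.

Fix a regular $\tau$. Replacing $u$ by $-u$ if necessary, we assume that $c(\tau)>0$; then $u^*(\tau)<\sup U$. By continuity, the multiplier of the continuous problem vanishes at $\tau$. By (F1), for large $N$ there is a node $\tau_N=\tau+O(h)$ with $u_N(\tau_N)\in\operatorname{int}U$, so the discrete multiplier vanishes there.

DEFINITION 5.2. *The $k$th error has a $(\theta,\eta)$-peak at $t_*\in T_N$ if $a_k\le\theta$, the number $a=\delta u^k(t_*)$ is positive, $b_k\le\theta a$, the functions $\delta y^k$, $\delta\psi^k$ have Lipschitz constants at most $a/\theta$, and*

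$$-\theta a\le\delta u^k(t)\le a\max\{\theta,\ \exp(\eta-\theta^{-5}|t-t_*|)\}\quad\text{for all }t\in T_N.$$

For instance, the error $(0,a\exp(-\theta^{-5}|t-\tau|),0)$ has a $(\theta,0)$-peak at $\tau$ when $0<a\le\theta$. The parameter $\eta$ will absorb the discretization error.

If $\theta$ is small, $\eta\le\theta$, and $h\le\theta^5$, then an error with a $(\theta,\eta)$-peak is $\theta$-concentrated on

$$S=\{t\in T_N:|t-t_*|\le\theta^5(1+\log(1/\theta))\}, \tag{11}$$

and $a\le a_k\le e^\eta a$. Put $\kappa=(4/5)^{1/5}$.

LEMMA 5.3. *Let $\theta$ be sufficiently small, $h\le\theta^5$, and $0\le\eta\le\theta$. Suppose that $|t_*-\tau|\le\theta$ and that the multiplier vanishes at $t_*$. If the $k$th error has a $(\theta,\eta)$-peak at $t_*$, then the next error has a $(\kappa\theta,3\eta)$-peak at $t_*$, and*

$$|e_{k+1}/e_k^2-c(\tau)|\le C\theta.$$

*Proof.* Write $P=P_k$, $\lambda=\theta^{-5}$, and $d=|t-t_*|$. In addition to (9), we have, for $|v|\le2a$,

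$$|\partial_vP(t,v)-2c(t)v|\le C\theta a,\qquad|P(t,v)-P(t_*,v)|\le C\theta^{-1}a^2d. \tag{12}$$

The first inequality follows by differentiating (7), since $\partial_\Delta r(x,\Delta)=\nabla^3H(x+\Delta)[\Delta,\cdot\,]$. For the second, note that $r(x,\Delta)$ has Lipschitz constants $O(a^2)$ in $x$ and $O(a)$ in $\Delta$. As functions of $t$, $x_N$ has Lipschitz constant $O(1)$, $\Delta$ has constant $O(a/\theta)$, and $\delta y^{k+1}$, $\delta\psi^{k+1}$ have constants $O(a^2)$.

By (9), the number $a':=P(t_*,a)$ equals $(c(\tau)+O(\theta))a^2$. It is positive, and $u_N(t_*)+a'\in U$ because $u^*(\tau)<\sup U$. Lemma 5.1(b) gives $\delta u^{k+1}(t_*)=a'$.

We claim that

$$P(t_*,az)\le a'\max\{z^{3/2},z^3\}\quad\text{for }\theta\le z\le2. \tag{13}$$

For $1/2\le z\le2$, (9) and (12) show that $z\,\partial_z\log P(t_*,az)=2+O(\theta)$. This lies in $[3/2,3]$, and integration from $z=1$ gives (13). For $\theta\le z<1/2$, (9) gives

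$$P(t_*,az)/a'\le z^2+C\theta z\le z^{3/2}(2^{-1/2}+C\theta^{1/2})\le z^{3/2}.$$

Now fix $t$ and put $z=\delta u^k(t)/a$. If $|z|\le\theta$, then $|p_k(t)|\le C\theta^2a^2\le\kappa\theta a'$. Otherwise $\theta<z\le e^{\eta-\lambda d}$, so $\lambda d\le1+\log(1/\theta)$ and $c(t)\ge c(\tau)/2$. In this case (9) gives

$$p_k(t)\ge a^2\big(c(\tau)z^2/2-C\theta z-C\theta^2\big)\ge-C\theta^2a^2\ge-\kappa\theta a',$$

while (12) and (13) give

$$p_k(t)/a'\le e^{3\eta-3\lambda d/2}+C\theta^{-1}d\le e^{3\eta-5\lambda d/4}.$$

The last step holds because the two exponentials differ by at least

$$\tfrac14\lambda d\,e^{-3\lambda d/2}\ge\tfrac14\theta^{-5}(\theta/e)^{3/2}d.$$

Since $5\lambda/4=(\kappa\theta)^{-5}$, Lemma 5.1(c) yields the required bounds on $\delta u^{k+1}$. The other conditions of Definition 5.2 follow from (10) and Lemma 5.1(a), (b). Finally, $a\le e_k\le e^\eta a$ and $a'\le e_{k+1}\le e^{3\eta}a'$, which gives the estimate for the ratio. □

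At a junction, a node with a tiny nonzero multiplier can carry the peak for many steps and then lose it. We therefore fix a neighborhood $J$ of $\tau$ and consider meshes for which

$$\text{every nonzero multiplier at a node in }J\text{ has absolute value at least }e^{-\sqrt N}. \tag{14}$$

If $u^*(\tau)\in\operatorname{int}U$ and $J$ is small, all large $N$ satisfy (14).

THEOREM 5.3. *Let $m=1$, and let $\tau$ be regular, with the sign of $u$ chosen so that $c(\tau)>0$. There is $\theta_0>0$ with the following property. Let $x^0$ be admissible, and suppose that the $j$th error of the continuous sequence has a $(\theta,0)$-peak at $\tau$, where $\theta\le\theta_0$. Then, for every $k\ge j$, the $k$th continuous error has a $(\kappa^{k-j}\theta,0)$-peak at $\tau$. Moreover, for $N=0$ and for all large $N$ satisfying* (14),

$$\left|\frac{e_N^{k+1}}{(e_N^k)^2}-\frac{|H_{uuu}(x^*(\tau))|}{2H_{uu}(x^*(\tau))}\right|\le C(\kappa^k+h^{1/30}),\qquad k=0,1,\dots, \tag{15}$$

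*where $C$ may depend on $x^0$, $j$, and $\theta$. For all large $N$ satisfying* (14)*, we also have $D_N\le1$.*

*Proof.* The ratios with $k\le j$ are at most $\Theta$ and can be absorbed in $C$. For $N=0$, the assertions follow by iterating Lemma 5.3 with $\eta=0$.

Let $N$ be large. The $(j+1)$st continuous error is Lipschitz continuous and has a $(\kappa\theta,0)$-peak at $\tau$. By (F1) and (F2), the corresponding discrete error differs from it by $O(h)$. By Lemma 5.1(a), its state and adjoint components have Lipschitz constants at most $C(e_N^j)^2\le C'e_N^{j+1}$. Since $\kappa<1$ and $\tau_N=\tau+O(h)$, this discrete error has a $(\theta,C_1h)$-peak at $\tau_N$, with $C_1$ independent of $N$.

Put

$$\nu=\lfloor\tfrac45\log N\rfloor,\qquad\theta_i=\kappa^i\theta,\qquad\eta_i=3^iC_1h.$$

We have $(3/\kappa)^\nu\le N^{0.92}$ and $\kappa^{-5\nu}\le N^{0.18}$. Hence, for large $N$ and $0\le i\le\nu$,

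$$\eta_i\le\theta_i,\qquad h\le\theta_i^5,\qquad|\tau_N-\tau|\le\theta_i.$$

We may therefore apply Lemma 5.3 successively $\nu$ times. This proves (15) for $k<k_1:=j+1+\nu$. It also shows that the $k_1$th error is $\theta_\nu$-concentrated on a set $S\subset J$ of the form (11). Note that $\theta_\nu\le Ch^{1/30}$.

For $k\ge k_1$, we have $2^k\ge N^{0.55}$. By (A1),

$$Ce_{k-1}^2\le C2^{-2^k}<e^{-\sqrt N}.$$

Lemma 5.1(c) and (14) show that $\delta u^k$ vanishes at every node of $S$ with a nonzero multiplier.

Suppose that the $k$th error is $\theta_\nu$-concentrated on $S$. Then $|\delta u^k|$ attains its maximum at a node $t\in S$ whose multiplier is zero. At this node, (9) gives

$$p_k(t)=(c(\tau)+O(\theta_\nu))a_k^2>0.$$

As before, $u_N(t)+p_k(t)\in U$, so $\delta u^{k+1}(t)=p_k(t)$. At every node, Lemma 5.1(c), (9), and (10) give $|\delta u^{k+1}|\le(c(\tau)+C\theta_\nu)a_k^2$. Therefore $a_{k+1}/a_k^2=c(\tau)+O(\theta_\nu)$, and Lemma 5.2 shows that the next error is again $\theta_\nu$-concentrated on $S$. Induction proves (15) for all $k\ge k_1$.

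For small $\theta_0$, all the ratios with $k>j$ are at least $c(\tau)/2$. Hence $\gamma_0<\infty$, and Theorem 3.1(iii) gives $D_N\le1$. □

*Remark.* In Theorem 5.3, the normalized continuous control error $\delta u^k/e_0^k$ equals 1 at $\tau$ and tends to zero at every other time. The normalized state and adjoint errors tend to zero uniformly. We do not know whether (14) can be removed, or whether Theorem 5.2 remains true in the presence of junctions.

## 6. Examples.

The first example shows that (1) can fail on every mesh and that the exponent in Theorem 5.2 is sharp. Consider

$$\text{minimize }\int_0^1\big(\tfrac12u^2+\tfrac13u^3\big)\,dt\quad\text{subject to}\quad\dot y=y^2,\quad y(0)=0,\quad U=\mathbb R,$$

near the local solution $x^*=0$. The hypotheses of Theorem 5.2 hold, and $x_N=0$. Take $\bar x=(-\rho t/2,0,0)$ with $\rho$ small, and any $v$ with $\|v\|_\infty=1$. Both SQP sequences have $\psi^k=0$ and

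$$u^{k+1}=\frac{(u^k)^2}{1+2u^k},\qquad(y^{k+1})'=2y^ky^{k+1}-(y^k)^2.$$

On the mesh, induction gives $y_i^k=0$ for $i\le k$. Hence

$$e_N^k\le(2|s|)^{2^k}\quad\text{for }k\ge N. \tag{16}$$

In continuous time,

$$y^{k+1}(t)=-\int_0^t\exp\Big(2\int_\sigma^ty^k\Big)\,y^k(\sigma)^2\,d\sigma.$$

Thus $-\rho/2\le y^k\le0$, and the exponential factor is at least $1/2$. By induction, $|y^k(t)|\ge\beta_kt^{2^{k+1}-1}$, where $\beta_0=\rho/2$ and $\beta_{k+1}=2^{-k-3}\beta_k^2$. Since $\sum_{k\ge0}(k+3)2^{-k-1}=4$, we obtain

$$e_0^k\ge(\rho/32)^{2^k}. \tag{17}$$

If $2|s|<(\rho/32)^{2^\ell}$, then (16) and (17) give $e_N^k<e_0^{k+\ell}$ for $k\ge N$, and $D_N>\ell$ by (2). Consequently, for every $N\geq1$ and $\ell\geq1$,

$$\operatorname{Prob}(D_N>\ell)\ge(\rho/2048)^{2^\ell-1}.$$

For $s=0$, we have $D_N=\infty$ on every mesh. If the cubic term is deleted from the cost, then $u^1=0$ and $D_N=\infty$ for every $s$. The nondegeneracy hypothesis of Theorem 5.2 therefore cannot be dropped.

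The second example is the problem computed in [6, section 6]. Its constraint is $u\le1$, and its Hamiltonian is $u^2/2+1/u$ plus a function affine in $u$. Hence $c=-3/(u^4+2u)$. At a junction, $c=-1$, which points into the control set. The limit in (15) is then exactly 1.

If the state and the adjoint are frozen at their optimal values at a junction, the stationarity condition becomes $u-u^{-2}=0$. Newton's method for this scalar equation is

$$u^{k+1}=\frac{3u^k}{(u^k)^3+2}.$$

Starting from $u^0=1/2$ reproduces the initial error $0.5$ reported in [6]. Table 1 compares the next four steps with the published SQP results. We have not verified the peak hypothesis for that run, so the table is numerical evidence only. It suggests that the mesh-independent behavior observed in [6] is that of a single scalar Newton iteration located at a junction.

TABLE 1. *The scalar iteration and the SQP results of* [6] *for $N=250$. The ratio is the error divided by the square of the preceding error.*

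| Iteration | Scalar error | SQP error | Scalar ratio | SQP ratio |
|---|---|---|---|---|
| 1 | .294118 | .291671 | 1.176 | 1.166 |
| 2 | .099533 | .097923 | 1.151 | 1.151 |
| 3 | .010525 | .010185 | 1.062 | 1.062 |
| 4 | .000112 | .000105 | 1.007 | 1.013 |
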